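\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\fin}{\operatorname{fin}}
\newcommand{\Th}{\operatorname{Th}}
\newcommand{\run}{\operatorname{run}}
\newcommand{\hd}{\operatorname{hd}}
\newcommand{\tl}{\operatorname{tl}}
\newcommand{\ltr}{\operatorname{lt}}
\newcommand{\nx}{\operatorname{nx}}
\newcommand{\tow}{\operatorname{tow}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\con}[1]{\mathsf{#1}}

\title{Nested Lists and the Complexity of the Extended Theory of Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The first-order theory of trees is non-elementary, but the known proofs of this need a pairing function, which sorts can rule out.
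We determine the complexity of the many-sorted theory of finite and infinite trees with a finiteness predicate, studied by Zaiser and Ong, for every finite signature with at least two trees per sort.
The theory is elementary exactly if the signature is \emph{linear}, meaning that no constructor has two recursive arguments.
A linear signature has a \emph{rank} $k$, which for lists is the nesting depth.
Rank $0$ gives a PSPACE-complete theory.
Rank $k\ge1$ gives a theory that is complete, under reductions of linear output length, for time $2^{O(n^k)}$ with $O(n)$ alternations.
If the linear signature is part of the input, the decision problem is polynomial-time equivalent to Presburger arithmetic.
For a fixed linear signature and a fixed number of quantifier blocks, it is no harder than for quantified Boolean formulae.
\end{abstract}

\section{Introduction}

Quantified statements about algebraic datatypes and codatatypes can be read as statements about finite and infinite trees.
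Maher \cite{maher} showed that the first-order theory of such trees is decidable, and Djelloul, Dao and Fr\"uhwirth \cite{ddf} added a predicate $\fin$ for finiteness.
Zaiser and Ong \cite{zo} carried this \emph{extended theory of trees} over to sorts with finitely many constructors, the setting of declarations such as these:
\begin{verbatim}
data nat   = zero  | succ(nat)
data list  = nil   | cons(nat, list)
data table = empty | row(list, table)
data tree  = leaf  | node(tree, tree)
\end{verbatim}
For the cost of deciding the theory, they refer to the non-elementary lower bound of Vorobyov \cite{vor}.
That bound, like those in \cite{fr,oppen,ch}, needs a function that packs two objects of a sort into one object of the same sort.
The constructor $\con{node}$ does this, but the well-sorted constructors $\con{cons}$ and $\con{row}$ do not.
So how hard is the theory of a \emph{given} collection of declarations?

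For finite trees of a single sort, the answer is classical \cite{fr,volger,ch,vv}.
With constants and at most one unary symbol, the theory is in PSPACE.
With several unary symbols, it is complete for time $2^{O(n)}$ with linearly many alternations.
With a symbol of higher arity, it is non-elementary.
One might expect every many-sorted signature to behave like one of these three cases.
We find an infinite sequence of cases instead.
If the four declarations above are added one at a time, the theory is complete for PSPACE, then for alternating time $2^{O(n)}$, then for alternating time $2^{O(n^2)}$ (both with $O(n)$ alternations), and finally for TOWER.
Each further layer of lists around \texttt{table} would raise the exponent of $n$ by one.

The reason is that a list can hold many quantified variables at once.
A formula of length $O(n)$ can inspect $2^n$ entries of a list.
Once it can do so, a constant number of further quantifiers raises any relation on the entries to a power of about $2^n$, and $n$ repetitions give a power of about $2^{n^2}$.
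If the entries are lists, a formula can therefore inspect $2^{n^2}$ of \emph{their} entries, and so on.
Most of our work goes into showing that formulae can do no better, even with infinite trees and $\fin$.

\paragraph{Contributions}
We define the rank of a linear signature and classify the theories of all finite signatures with at least two trees per sort (Theorem~\ref{thm:main}).
One-sorted signatures only attain the ranks $0$ and $1$, and they do not cover even the type \texttt{list} above.
We know of no earlier bounds of the form $2^{\Theta(n^k)}$ with $k\ge 2$ for theories of trees.
We also treat the case where linear declarations are part of the input, as they are for an SMT solver, and find the complexity of Presburger arithmetic (Theorem~\ref{thm:uniform}).
General quantifier elimination procedures for term algebras have non-elementary bounds, with an exponential for each quantifier block \cite{zsm}; see \cite{jkk} for a recent treatment.
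Over a fixed linear signature, our procedure puts sentences with $j$ blocks in the $j$-th level of the polynomial hierarchy.

The upper bounds follow the bounded-witness method of Ferrante and Rackoff \cite{fr}.
The new ingredient is a back-and-forth lemma with a separate radius for each group of mutually recursive sorts.
The lower bounds combine the standard technique for abbreviating iterated definitions \cite{fr,ch} with the use of lists described above.
The lower bound for non-linear signatures is essentially known and is included for completeness.

\paragraph{Outline}
Section~\ref{sec:trees} fixes notation, and Section~\ref{sec:rank} defines the rank and states the classification.
Sections~\ref{sec:upper} and~\ref{sec:lower} give the upper and lower bounds.
Section~\ref{sec:data} applies them to (co)datatypes.
Every statement that comes with only a proof idea is proved in full in the appendix.

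\section{Trees}\label{sec:trees}

A \emph{signature} $\Sigma=(S,F)$ has a finite set $S$ of sorts and a finite set $F$ of function symbols.
A symbol $\con f:s_1\times\dots\times s_q\to s$ is a \emph{generator} of $s$, and every sort has a generator.
Let $a$ be the larger of $2$ and the greatest number of arguments of a generator.
The structure $\mathcal T$ interprets $s$ as the set of finite and infinite well-sorted trees whose root is labelled with a generator of $s$.
Generators build trees, and $\fin$ holds of the finite trees.
The \emph{extended theory of trees} $\Th(\Sigma)$ is the set of sentences true in $\mathcal T$.
\emph{We always assume that every sort has at least two trees.}
This is weaker than the assumption in \cite{zo} that every sort has two generators.

The \emph{children} of $\con f(t_1,\dots,t_q)$ are the trees $t_i$.
For a set $X$ of trees, $X^+$ consists of the members of $X$ and their children.
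Nodes are addressed by \emph{positions}, and the root has depth $0$.
The \emph{kind} of a tree is the set of all trees with the same sort and the same truth value of $\fin$.
A kind is \emph{small} if it has finitely many members and \emph{large} otherwise.
Small kinds are the subject of \cite[Section~4]{zo}; we write $E$ for their union.
Replacing a subtree by a tree of the same kind preserves the kind of the whole tree.
Hence the finite set $E$ is closed under children.

We use two standard facts, both proved by induction on depth.
First, a system of equations $x_i=q_i$, where the $x_i$ are distinct and the $q_i$ are possibly infinite terms other than variables, has a \emph{unique solution} once the remaining variables have values.
Second, call a relation a \emph{bisimulation} if related trees are equal, or have the same root label and pairwise related or equal children.
Then related trees are equal.

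Formulae use $\lnot,\land,\lor,\to,\exists,\forall$ and are written over a finite alphabet; their length is the number of characters.
A formula is \emph{flat} if its atoms have the forms $x=y$, $x=\con f(\bar y)$ and $\fin(x)$.
A prenex formula of length $n$ can be flattened by adding at most $n$ variables to its innermost quantifier block.

Let $\mathrm{STA}(T,A)$ be the class of problems decided by alternating Turing machines in time $T$ with at most $A$ alternations, and put
\[ \mathbf A_k=\bigcup_{c\ge1}\mathrm{STA}(2^{cn^k},cn). \]
A \emph{linear reduction} is a polynomial-time many-one reduction with output length $O(n)$.
Let $\tow(0)=1$ and $\tow(n+1)=2^{\tow(n)}$.
The class TOWER consists of the problems decidable in time $\tow(e(n))$ for an elementary function $e$, and completeness for it refers to elementary reductions \cite{schmitz}.

\section{Analyzing Recursive Sorts}\label{sec:rank}

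The \emph{sort graph} has vertex set $S$.
Each generator $\con f:s_1\times\dots\times s_q\to s$ contributes an edge from $s$ to $s_i$ for each $i$.
A sort \emph{reaches} another if a possibly empty path leads from the first to the second.
\emph{Components} are the strongly connected components of this graph.

\begin{definition}
An argument of a generator of $s$ is \emph{recursive} if its sort lies in the component of $s$.
A generator is recursive if it has a recursive argument, and a component is recursive if one of its sorts has a recursive generator.
The signature is \emph{linear} if no generator has two recursive arguments.

A recursive component is \emph{thin} if each of its sorts has exactly one recursive generator and that generator is unary.
The other recursive components are \emph{wide}.
A \emph{side edge} is an edge that comes from a non-recursive argument of a recursive generator.
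The \emph{level} $\ell(s)$ is the greatest number of side edges on a path ending in $s$; it depends only on the component of $s$.
The \emph{rank} of a linear signature is
\[ k=\max\bigl(\{0\}\cup\{\ell(C)+1\mid C\text{ is a wide component}\}\bigr). \]
\end{definition}

Side edges start in wide components, so $\ell(s)\le k$ for all $s$.
A thin component is a simple cycle, and we call its recursive generators \emph{cycle generators}.

\begin{example}
Consider the sorts \texttt{nat}, \texttt{list} and \texttt{table} from the introduction.
Here \texttt{table} is wide of level $0$, \texttt{list} is wide of level $1$, and \texttt{nat} is thin of level $2$.
So the rank is $2$.
In general, $k$-fold nested lists of Booleans or of natural numbers have rank $k$.
Rose trees are not linear, because the constructor that adds a tree to a forest has two recursive arguments.
\end{example}

\begin{theorem}\label{thm:main}
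Let $\Sigma$ be a finite signature with at least two trees of each sort.
\begin{enumerate}
\item If $\Sigma$ is linear of rank $0$, then $\Th(\Sigma)$ is PSPACE-complete.
\item If $\Sigma$ is linear of rank $k\ge1$, then $\Th(\Sigma)$ is $\mathbf A_k$-complete under linear reductions.
Moreover, $\Th(\Sigma)\notin\mathrm{NTIME}(2^{\varepsilon n^k})$ for some $\varepsilon>0$.
\item If $\Sigma$ is not linear, then $\Th(\Sigma)$ is TOWER-complete.
\end{enumerate}
In the first two cases, for each fixed $j\ge1$, the true prenex sentences with $j$ alternating quantifier blocks, the first existential, form a $\Sigma^p_j$-complete set.
\end{theorem}

\begin{theorem}\label{thm:uniform}
Given a finite linear signature $\Sigma$ with at least two trees of each sort and a sentence $\phi$, deciding whether $\phi\in\Th(\Sigma)$ is complete for $\bigcup_c\mathrm{STA}(2^{2^{n^c}},cn)$ under polynomial-time reductions.
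It is therefore polynomial-time equivalent to Presburger arithmetic.
Hardness already holds for nested lists of Booleans.
\end{theorem}

Both theorems are derived from the next two sections in Appendix~\ref{app:main}.
The choice of linear reductions matters in case~2: by padding, all theories of positive rank are polynomial-time equivalent.

\section{Decision Procedure for the Extended Theory of Trees}\label{sec:upper}

The procedure guesses a tree for each quantified variable and then evaluates the quantifier-free part.
We have to show that trees with short descriptions suffice.
Long chains of cycle generators must be compressed, or else lists of numbers would cost as much as lists of lists.

\begin{definition}
For a sort $s$ in a thin component and $p\ge1$, let $\run_s^p(y)$ be the unique term of sort $s$ that consists of $p$ cycle generators applied to $y$.
A \emph{code} is a finite system of well-sorted equations $x=\con f(\bar y)$ or $x=\run_s^p(y)$, with exactly one equation for each variable in it.
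The \emph{exponents} $p$ are written in binary.
Each variable \emph{denotes} its value in the unique solution.
\end{definition}

\begin{lemma}\label{lem:eval}
Flat atoms can be evaluated in polynomial time on trees denoted by variables of a code.
\end{lemma}
\begin{proof}[Proof idea]
Merge consecutive runs and compute bisimilarity.
\end{proof}

Large kinds provide a supply of trees with short codes.
The constants in the next lemma do not depend on the signature.

\begin{lemma}\label{lem:stock}
We have $|E|\le 2|S|(|F|+1)^{a^{|S|}}$.
Each large kind $K$ contains distinct trees $K[1],K[2],\dots$ such that $K[i]$ has a code with $O(|S|\,i)$ equations and no runs.
If the sort of $K$ reaches no wide component, then $K[i]$ also has a code with $O(|S|)$ equations and exponents at most $|S|\,i$.
\end{lemma}
\begin{proof}[Proof idea]
Take two trees of the kind that first differ at a deep position, and pump a part of the path to that position.
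\end{proof}

Next, we describe the part of a tree that a formula can see.

\begin{definition}
A \emph{radius} $r$ assigns an integer $r_C\ge1$ to each component $C$.
A position of a tree is \emph{$r$-inner} if, for every $C$, the path from the root to it contains at most $r_C$ nodes with sort in $C$, counting both ends.
For a tuple $\bar b$ of trees, $Y_r(\bar b)$ is the set of subtrees at $r$-inner positions of its entries, and $X_r(\bar b)=E\cup Y_r(\bar b)$.

An \emph{$r$-embedding} of $\bar b$ is an injective, kind-preserving map $h$ from $X_r(\bar b)^+$ to trees such that
\[ h(\con f(\bar t))=\con f(h(\bar t))\qquad\text{whenever }\con f(\bar t)\in X_r(\bar b). \]
We write $\bar b\equiv_r\bar b'$ if some $r$-embedding sends $\bar b$ to $\bar b'$.
\end{definition}

For a set $Y$ of trees, let $Y_C$ be the set of its members with sort in $C$.
The point of the following lemma is that the radius for $C$ only has to grow by the number of new trees \emph{in $C$}.

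\begin{lemma}[extension]\label{lem:ext}
Let $\bar b,\bar c$ be tuples of trees, let $Y=Y_r(\bar c)$, and suppose $R_C\ge r_C+|Y_C|$ for all $C$.
For every $R$-embedding $h$ of $\bar b$, there is an $r$-embedding $h'$ of $\bar b\bar c$ with $h'(\bar b)=h(\bar b)$.

Furthermore, let $n_s$ be the number of trees of sort $s$ in $X_r(\bar b\bar c)^+$, and let $N_s$ be positive integers with $N_s\ge|S|\,n_{s'}^2$ whenever $s'$ reaches $s$.
Then $h'$ can be chosen so that each $t\in Y^+\setminus Y$, of sort $s$ and kind $K$, satisfies one of the following:
$t\in X_R(\bar b)^+$ and $h'(t)=h(t)$; or $K$ is large and $h'(t)=K[i]$ for some $i\le N_s$.
\end{lemma}
\begin{proof}[Proof idea]
We keep $h$ on the part of $Y$ that is attached to $X_r(\bar b)$.
We copy the rest of $Y$, with variables at its boundary.
If two copies coincided, the additional radius would give a bisimulation between the originals.
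Random values for the variables then keep the copies distinct.
This last step is a quantitative form of the independence of disequations \cite{col}.
\end{proof}

We now count inner positions.
If $\Sigma$ is linear, define by recursion along the sort graph
\begin{equation}\label{eq:W}
W_D(r)=1+a\sum_{\substack{C\ne D\\ \text{with an edge to }D}}W_C(r)\cdot
\begin{cases}r_C&\text{if a side edge leads from $C$ to $D$,}\\1&\text{otherwise,}\end{cases}
\end{equation}
and put $M_C(r)=W_C(r)\,r_C$.
If $\Sigma$ is not linear, put $M_C(r)=a^{\sum_Dr_D}$.
For $j\ge1$ quantifier blocks of at most $m\ge1$ variables each, define
\[ r^0_C=1,\qquad r^{i+1}_C=r^i_C+m\,M_C(r^i),\qquad
\nu_s=|E|+jm(a+1)\sum_{C\text{ reaches }s}M_C(r^j),\qquad \nu=\max_s\nu_s. \]
Consecutive blocks are allowed to have the same quantifier.

\begin{lemma}\label{lem:radii}
\begin{enumerate}
\item A tree has at most $M_C(r)$ $r$-inner positions with sort in $C$.
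\item If $\bar b\equiv_{r^i}\bar b'$, then $\bar b$ and $\bar b'$ satisfy the same flat prenex formulae with $i$ blocks of at most $m$ variables.
\item For a fixed linear signature, $W_C(r^j)\le(2m)^{O(j^{\ell(C)})}$.
Both $r^j_C$ and the numbers $\nu_s$ for $s\in C$ are at most $(2m)^{O(j^{\ell(C)+1})}$.
\end{enumerate}
\end{lemma}
\begin{proof}[Proof idea]
In a linear signature, the inner positions in $C$ form at most $W_C$ paths.
Each block multiplies $r_C$ by $1+mW_C$, and this factor depends only on earlier components.
\end{proof}

\begin{lemma}[short witnesses]\label{lem:witness}
Let $H=|S|^2\nu^2$.
There is a bound $B=O(|S|^3\nu^3)$ with the following property.
Let $i<j$, let $\bar b$ be a tuple of at most $(j-1)m$ trees denoted in a code $G$ with exponents at most $H$, and let $\bar c$ be any tuple of at most $m$ trees.
Then some extension of $G$ by at most $B$ equations, with exponents at most $H$, denotes a tuple $\bar c'$ with $\bar b\bar c\equiv_{r^i}\bar b\bar c'$.

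For a fixed linear signature of rank $k$, one can take $B=(2m)^{O(j^k)}$.
\end{lemma}
\begin{proof}[Proof idea]
Apply Lemma~\ref{lem:ext} to the identity map and write down the equations that $h'$ satisfies.
A path in a thin component costs a single equation.
\end{proof}

\begin{theorem}\label{thm:upper}
Flat sentences $Q_1\bar x_1\dots Q_j\bar x_j.\,\psi$ of length $n$, with $\psi$ quantifier-free and at most $m$ variables per block, can be decided by an alternating machine in time polynomial in $n$, $\nu$ and the size of $\Sigma$.
The machine makes $j$ rounds of guesses, of types $Q_1,\dots,Q_j$.
For a fixed linear signature of rank $k$, the time is $n^{O(1)}(2m)^{O(j^k)}$.
\end{theorem}
\begin{proof}
Start with the empty code.
In round $i$, guess an extension by at most $B$ equations with exponents at most $H$, together with a code variable of the right sort for each variable in $\bar x_i$.
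The guess is existential or universal according to $Q_i$.
After round $j$, evaluate $\psi$ by Lemma~\ref{lem:eval}.

By Lemma~\ref{lem:witness} with radius $r^{j-i}$ and Lemma~\ref{lem:radii}(2), every value for $\bar x_i$ can be replaced by a permitted guess without changing the truth of $Q_{i+1}\bar x_{i+1}\dots Q_j\bar x_j.\,\psi$.
Correctness follows by downward induction on $i$.
The time is polynomial in $n$, $B$, $\log H$ and the size of $\Sigma$.
For a fixed linear signature, $\log H=O(j^{k+1}\log(2m))$ by Lemma~\ref{lem:radii}(3).
\end{proof}

\section{Lower Bounds}\label{sec:lower}

This section does not use $\fin$.
It applies to $\mathcal T$ and to every substructure of $\mathcal T$ with at least two elements of each sort.
A \emph{term function} is a function given by a term in which some variables, the \emph{parameters}, have fixed values.

\begin{definition}
A \emph{chain of length $k$} consists of sorts $A_0,\dots,A_{k-1}$ and injective term functions $\con{cons}_i:A_{i+1}\times A_i\to A_i$ for $i<k-1$.
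A sort $A$ \emph{has letters} if there are two injective term functions $A\to A$ with disjoint ranges.
It \emph{has pairs} if there is an injective term function $A\times A\to A$.
\end{definition}

\begin{lemma}\label{lem:chain}
A linear signature of rank $k\ge1$ has a chain of length $k$ whose last sort has letters.
A non-linear signature has a sort with pairs and letters.
\end{lemma}
\begin{proof}[Proof idea]
Each side edge on a path yields one function $\con{cons}_i$, and a wide component yields letters.
\end{proof}

We build formulae with \emph{programs}.
A program is a sequence of assignments $P(\bar x):=\phi(\bar x)$ to auxiliary relation symbols, all initially empty.
The formula $\phi$ may mention parameters and the current values of these symbols, including $P$.
Two of the parameters, written $\mathbf0$ and $\mathbf1$, are distinct elements of one sort.
The following is the abbreviation technique of \cite{fr,ch}.

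\begin{lemma}\label{lem:abbrev}
From a program, one can compute in polynomial time a first-order formula that defines the final value of a given relation symbol.
If the assignments come from a fixed finite set, the length of the formula is linear in their number.
\end{lemma}
\begin{proof}[Proof idea]
Combine all symbols into one, and use a universal quantifier to merge all its occurrences in an assignment.
\end{proof}

For a binary relation $P$ on $d$-tuples, $P^T$ denotes its $T$-fold composition.
A \emph{$T$-powering program} on a sort $A$ replaces any such relation on $A^d$ by $P^T$.
We need one version for $d=1$ and one for $d=2$, with the same $T$.

\begin{lemma}\label{lem:power}
Let $N\ge1$.
\begin{enumerate}
\item The last sort of a chain of length $k$ has a $T$-powering program with $O(kN)$ assignments, for some $T\ge2^{N^k}$.
\item A sort with pairs has a $T$-powering program with $O(N)$ assignments, for some $T\ge\tow(N)$.
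\end{enumerate}
In both cases, the assignments come from a finite set that does not depend on $N$.
\end{lemma}
\begin{proof}[Proof idea]
If we can take $L$ tails in $A_i$, one quantifier over $A_i$ can guess a whole $P$-path of length $L+1$ in $A_{i+1}$.
Doing this $N$ times gives the exponent $(L+1)^N$.
With pairs, the path is stored in a binary tree instead; compare \cite{cd}.
\end{proof}

\begin{lemma}\label{lem:machine}
Suppose $A$ has letters and a $T$-powering program.
Fix a one-tape alternating machine.
Let $w$ be an input with $1\le|w|\le T$ on which every computation takes fewer than $T$ steps and makes at most $q$ alternations.
Then acceptance of $w$ is expressed by a program with $O(1)$ calls of the powering program and $O(|w|+q)$ further assignments from a fixed finite set.
\end{lemma}
\begin{proof}[Proof idea]
We use powering once to compare two configurations cell by cell, and once more to iterate the resulting step relation.
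\end{proof}

\section{Consequences for (Co)Datatypes}\label{sec:data}

As in \cite[Section~3]{zo}, a (co)datatype declaration divides the sorts into datatypes and codatatypes, and constructor arguments lie on the same side as the result.
Datatypes contain only the finite trees of their sort, while codatatypes contain all of them.

\begin{corollary}\label{cor:data}
Theorem~\ref{thm:main} also holds for the first-order theory of any finite (co)datatype declaration with at least two values of each sort.
The language may include selectors, provided that they return fixed ground terms when applied to the wrong constructor.
\end{corollary}
\begin{proof}[Proof idea]
The translations into $\Th(\Sigma)$ from \cite{zo} can be arranged to keep the number of blocks and to add only $O(n)$ variables.
\end{proof}

The proviso on selectors is needed, since leaving these values unspecified can make the theory undecidable \cite{zo}.
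Nesting also has an effect that can be stated without complexity classes.

\begin{corollary}\label{cor:number}
Fix $q\ge0$ and let $\Sigma$ consist of \texttt{nat} and the $i$-fold nested lists of \texttt{nat} for $1\le i\le q$.
The largest $p$ such that $\{\con{succ}^p(\con{zero})\}$ is definable in $\mathcal T$ by a formula of length at most $n$, without parameters, is $2^{\Theta(n^{q+1})}$.
\end{corollary}
\begin{proof}[Proof idea]
Apply Lemma~\ref{lem:power} to the graph of $\con{succ}$.
Conversely, numerals beyond the radius of \texttt{nat} cannot be told apart.
\end{proof}

\section{Conclusion}

The non-elementary cost of the theory of trees comes only from constructors with two recursive arguments.
Without them, the cost is governed by the rank, and the finiteness predicate and infinite trees add nothing to it.
Our procedure decides sentences, whereas the procedure of \cite{zo} also describes all solutions of a formula.
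We have not determined the size of the smallest such descriptions for a given rank.

\appendix

\section{Omitted proofs from Section~\ref{sec:upper}}

\begin{proof}[Proof of Lemma~\ref{lem:eval}]
A variable denotes a finite tree exactly if no cycle of equations can be reached from it.
An atom $x=\con f(\bar y)$ reduces to an equality of variables after adding one equation.
It remains to decide such equalities.

Write each equation with a cycle generator as a run with exponent $1$.
Build a labelled graph on the variables as follows.
If $x=\con f(\bar y)$, give $x$ the label $\con f$ and the ordered successors $\bar y$.
If $x:s$ has a run equation, follow run equations from $x$ and add up the exponents.
If this ends at a variable $y$ without a run equation and the sum is $p$, give $x$ the label $(s,p)$ and the successor $y$.
If it enters a loop, give $x$ the label $(s,\infty)$ and no successor.

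The tree denoted by $x$ determines the label of $x$ and the trees denoted by its successors.
Conversely, the label determines the nonempty part of the tree above those subtrees.
So two variables denote the same tree exactly if they are bisimilar in the graph, which can be tested in polynomial time.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stock}]
We first choose a canonical tree $t_K$ in each kind $K$.
Pick a member $\con f(t_1,\dots,t_q)$ of $K$, of least height if $K$ consists of finite trees, and let $K_i$ be the kind of $t_i$.
Solve the resulting equations $t_K=\con f(t_{K_1},\dots,t_{K_q})$, of which there are at most $2|S|$.
If $K$ consists of finite trees, then $t_K$ is finite by induction on the least height.
Otherwise some $K_i$ consists of infinite trees as well, so $t_K$ has an infinite path.
Thus $t_K\in K$.

Now let $K$ have more than $(|F|+1)^{a^{|S|}}$ members.
We construct the sequence $K[i]$.
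This shows that $K$ is large, and so also proves the bound on $|E|$.

Two members of $K$ agree at all positions of depth less than $|S|$.
Hence there are $t,t'\in K$ and a position $p$ of depth at least $|S|$ such that the labels of $t$ and $t'$ agree at the proper ancestors of $p$ and differ at $p$.
Choose such a triple with $p$ of least depth.
This depth is less than $5|S|$.
Otherwise, consider the positions of depths $|S|,\dots,5|S|$ on the path to $p$.
At two of them, the subtrees of $t$ and $t'$ have the same pair of kinds.
Cutting out the part between them, in both trees, gives a triple of smaller depth.

In both trees, replace every subtree hanging off the path to $p$, including the children at $p$, by the canonical tree of its kind.
Two of the first $|S|+1$ positions on the path have the same sort.
Splitting there gives $t=d[c[e]]$ and $t'=d'[c'[e']]$, where $d,c,d',c'$ are contexts with one hole, $c$ and $c'$ are nonempty, and $e\ne e'$.
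Let $c^\omega$ be the unique solution of $x=c[x]$, and similarly for $c'$.

If $e\ne c^\omega$, put $K[i]=d[c^i[e]]$.
These trees are finite exactly if $t$ is, so they lie in $K$.
They are distinct, since $K[i]=K[i']$ with $i<i'$ would give $e=c^{i'-i}[e]$ and hence $e=c^\omega$.
If instead $e'\ne c'^\omega$, use $d',c',e'$ in the same way.
In the remaining case, $e$ and $e'$ are both infinite and $e'\ne e=c^\omega$, so $K[i]=d[c^i[e']]$ works.

A code for $K[i]$ needs the canonical equations and one equation for each of the $O(|S|\,i)$ nodes on the pumped path.
The nodes on the path through the repeated context carry recursive generators of one component, which the sort of $K$ reaches.
If that component is thin, all $i$ copies together form one run with exponent at most $|S|\,i$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ext}]
In this proof, a \emph{path} is a sequence of trees, each a child of the previous one.
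Let $Z$ be the least superset of $X_r(\bar b)$ that contains every $y\in Y$ that is a child of one of its members.
Put
\[ U=Y\setminus Z,\qquad V=Y^+\setminus(Z^+\cup U). \]
As $Z^+\cap Y\subseteq Z$, the sets $Z^+$, $U$ and $V$ are disjoint.
Their union is $X_r(\bar b\bar c)^+$, and $Z\cup U=X_r(\bar b\bar c)$.

Each $z\in Z\setminus E$ ends a path that starts at an entry of $\bar b$ and contains, for every $C$,
\begin{equation}\label{eq:path}
\text{at most }r_C+|(Y\cap Z)_C|\text{ trees with sort in }C.
\end{equation}
Indeed, $z$ is reached from some $x\in X_r(\bar b)$ by a possibly empty sequence of distinct members of $Y\cap Z$.
Since $E$ is closed under children, $x\notin E$, so $x$ occurs at an $r$-inner position.
It follows that $Z\subseteq X_R(\bar b)$, so $h$ is defined on $Z^+$.

Take a variable $x_v$ for each $v\in V$.
Define possibly infinite terms $\tau(t)$ as the unique solution of
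\[ \tau(z)=h(z)\quad(z\in Z^+),\qquad \tau(v)=x_v\quad(v\in V),\qquad
\tau(\con f(\bar t))=\con f(\tau(\bar t))\quad(\con f(\bar t)\in U). \]

\emph{Step 1: $\tau(u)\ne\tau(z)$ for $u\in U$ and $z\in Z^+$.}
Call $(u,z)\in U\times X_R(\bar b)^+$ a \emph{match} if $\tau(u)=h(z)$.
Since $h$ is injective, a match is determined by its first entry.
A \emph{successor} of a match is a match formed by the $i$-th children of its two entries, for some $i$.

Suppose $(u_0,z_0)$ is a match with $z_0\in Z^+$.
Consider a match $(u_q,z_q)$ reached from it by a shortest sequence of successors $(u_0,z_0),\dots,(u_q,z_q)$.
The $u_i$ are distinct, so the path $z_0,\dots,z_q$ contains at most $|U_C|$ trees with sort in $C$.
The tree $z_0$ equals, or is a child of, some $z\in Z$.
If $z\in E$, then $z_q\in E$.
Otherwise we prepend the path to $z$ from \eqref{eq:path}.
The result contains at most $r_C+|(Y\cap Z)_C|+|U_C|\le R_C$ trees with sort in $C$.
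In both cases, $z_q\in X_R(\bar b)$.

Consequently $h$ respects the root of $z_q$.
So $u_q$ and $z_q$ have the same root label, and corresponding children $u',z'$ satisfy $\tau(u')=h(z')$.
Here $u'\notin V$, because $h(z')$ is not a variable.
If $u'\in Z^+$, then $u'=z'$ by injectivity.
If $u'\in U$, then $(u',z')$ is a successor.
The reachable matches thus form a bisimulation, and $u_0=z_0$.
This contradicts $U\cap Z^+=\emptyset$.

\emph{Step 2: $\tau$ is injective.}
By Step~1 and the injectivity of $h$, the equation $\tau(t)=\tau(t')$ implies that $t=t'$ or that $t,t'\in U$.
In the second case, the root labels agree and corresponding children again have the same image.
So this relation is a bisimulation, and $t=t'$.

\emph{Step 3: choosing values.}
Each $v\in V$ lies outside $E$, so its kind $K$ is large.
If $v$ has sort $s$, choose the value of $x_v$ uniformly from $K[1],\dots,K[N_s]$, independently for different $v$.
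Let $h'(t)$ be the resulting value of $\tau(t)$.

Let $t\ne t'$ have the same sort $s'$, and take a position of least depth at which $\tau(t)$ and $\tau(t')$ differ.
If both labels are generators, then $h'(t)\ne h'(t')$.
Otherwise $h'(t)=h'(t')$ implies an equation $x_v=q$, where $q$ is a term other than $x_v$ and $s'$ reaches the sort $s$ of $v$.
Given the other variables, at most one value of $x_v$ satisfies it.
Hence $h'(t)=h'(t')$ has probability at most $1/N_s\le1/(|S|\,n_{s'}^2)$.
The sum over all unordered pairs is at most $1/2$, so some choice makes $h'$ injective.

By construction, $h'$ respects the roots of the trees in $Z\cup U$ and preserves kinds on $Z^+\cup V$.
Let $u\in U$.
If an infinite path inside $U$ starts at $u$, then $u$ and $h'(u)$ are both infinite.
Otherwise they have the same kind, by induction on the length of the longest path inside $U$ from $u$.
So $h'$ is an $r$-embedding, and it agrees with $h$ on $\bar b$.
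The last claim holds because $Y^+\setminus Y\subseteq Z^+\cup V$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:radii}]
(1) Inner positions have depth less than $\sum_Dr_D$, which settles the non-linear case.
Let $\Sigma$ be linear.
A \emph{$C$-segment} of a tree is a maximal connected set of inner positions with sort in $C$.
By linearity, it is a path with at most $r_C$ nodes, and all its nodes except possibly the last carry recursive generators.

A $D$-segment starts at the root or at a child of a node of a $C$-segment with $C\ne D$.
If no side edge leads from $C$ to $D$, that node carries a non-recursive generator, so it is the last of its segment.
By induction along the sort graph and \eqref{eq:W}, there are at most $W_D(r)$ $D$-segments.
They contain at most $M_D(r)$ positions.

(2) The relation $\equiv_r$ is symmetric.
Indeed, an $r$-embedding $h$ of $\bar b$ fixes $E$ pointwise, by uniqueness of solutions.
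By induction on depth, $\bar b$ and $h(\bar b)$ have the same inner positions with the same labels, and $h$ maps the subtrees there, and their children, to the corresponding ones.
So $h^{-1}$ is an $r$-embedding of $h(\bar b)$.

Embeddings preserve true flat atoms, so symmetry gives the case $i=0$.
Suppose $\bar b\equiv_{r^{i+1}}\bar b'$, and let $\bar c$ have at most $m$ entries.
By (1) and Lemma~\ref{lem:ext}, some $\bar c'$ satisfies $\bar b\bar c\equiv_{r^i}\bar b'\bar c'$.
The same holds with $\bar b$ and $\bar b'$ exchanged, which completes the induction.

(3) Write $w_C=W_C(r^j)$.
The function $W_C$ is monotone and $r_C^{i+1}=r_C^i(1+mW_C(r^i))$, so
\begin{equation}\label{eq:r}
r^j_C\le(2m\,w_C)^j.
\end{equation}
Thus the bound on $w_C$ implies the bound on $r^j_C$.
The bound on $w_D$ follows from \eqref{eq:W} and the bounds for earlier components.
Here we use that $\ell(C)\le\ell(D)$ for every edge from $C$ to $D$, and $\ell(C)+1\le\ell(D)$ for every side edge.
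The bound on $\nu_s$ follows because $\ell(C)\le\ell(s)$ whenever $C$ reaches $s$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:witness}]
Let $r=r^i$ and $Y=Y_r(\bar c)$.
By Lemma~\ref{lem:radii}(1), the set $X_r(\bar b\bar c)^+$ has at most $\nu_s$ members of sort $s$.
Also $\nu_{s'}\le\nu_s$ if $s'$ reaches $s$.
So Lemma~\ref{lem:ext} applies with $R=r^{i+1}$, the identity as $h$, and $N_s=|S|\nu_s^2$.
Put $\bar c'=h'(\bar c)$.

Let $J\subseteq Y^+$ consist of the entries of $\bar c$, the members of $Y$ whose root is not a cycle generator, the children of those members, and all of $Y^+\setminus Y$.
Add to $G$ a code for $E$ with $|E|$ equations.
For each $t\in J$, we provide a variable $x_t$ as follows.
\begin{itemize}
\item Let $t\notin Y$.
Then $h'(t)$ is in $E$, or is a subtree of an entry of $\bar b$, or is some $K[p]$ with $p\le N_s$, where $s$ is the sort of $t$.
In the first case, it is already denoted.
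In the second, it is denoted in $G$ or starts in the middle of a run of $G$, which costs one equation with a smaller exponent.
In the third, add a code from Lemma~\ref{lem:stock}, using the short one if $s$ reaches no wide component.
\item Let $t=\con f(t_1,\dots,t_q)\in Y$, where $\con f$ is not a cycle generator.
Add $x_t=\con f(x_{t_1},\dots,x_{t_q})$.
\item Let $t\in Y$ have sort $s\in C$ and a cycle generator at the root.
Follow the only children $t=t_0,t_1,\dots$ to the first $t_p$ that lies outside $Y$ or whose root is not a cycle generator.
Then $t_p\in J$.
The trees $t_0,\dots,t_{p-1}$ are distinct, so $p\le|Y_C|\le\nu$.
Add $x_t=\run_s^p(x_{t_p})$.
If there is no such $t_p$, then $h'(t)$ consists of cycle generators only, and we add $x_t=\run_s^{|C|}(x_t)$.
\end{itemize}
All exponents are at most $H$.
The values $h'(t)$ satisfy these equations, so $x_t$ denotes $h'(t)$.
We have $|J|\le|S|\nu$, and each member of $J$ costs $O(|S|^2\nu^2)$ equations.
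This gives the general bound.

Now fix a linear signature of rank $k$.
Call an inner position \emph{special} if its sort is in a wide component or if it is the last of its segment.
Every other inner position carries a cycle generator and has an inner child.
So each member of $J$ is an entry of $\bar c$, a tree at a special position, or a child of such a tree.
Therefore
\[ |J|\le m+m(a+1)\Bigl(\sum_{C\text{ wide}}M_C(r^j)+\sum_CW_C(r^j)\Bigr)\le(2m)^{O(j^k)}. \]
The last step uses Lemma~\ref{lem:radii}(3), with $\ell(C)+1\le k$ for wide $C$ and $\ell(C)\le k$ for all $C$.
Each member of $J$ costs $O(1)$ equations, unless it needs the long code of some $K[p]$.
In that case, its sort $s$ reaches a wide component.
Then $\ell(s)+1\le k$, and the cost is $O(N_s)\le(2m)^{O(j^k)}$.
\end{proof}

\section{Omitted proofs from Section~\ref{sec:lower}}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
If $s$ reaches $s'$, there is an injective term function $s'\to s$: compose the generators along a path and fill their other arguments with parameters.

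Let $\Sigma$ be linear of rank $k\ge1$, and take a wide component of level $k-1$.
It has a sort $A_{k-1}$ with two recursive generators, or with a recursive generator that has a second argument.
The sort $A_{k-1}$ injects into the sort of any recursive argument of these generators.
We obtain letters by applying the two generators in the first case, and by giving the second argument two different values in the second.

Take a path that ends in $A_{k-1}$ and has $k-1$ side edges.
Let $A_0,\dots,A_{k-2}$ be their sources, in order.
The side edge from $A_i$ belongs to a generator of $A_i$ with a non-recursive argument $u$ that reaches $A_{i+1}$ and a recursive argument $u'$ that reaches $A_i$.
The composition $A_{i+1}\times A_i\to u\times u'\to A_i$ is the required $\con{cons}_i$.

If a generator of $A$ has two recursive arguments $u,u'$, then $A\times A\to u\times u'\to A$ gives pairs.
Fixing two different first entries gives letters.
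\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:abbrev}]
Let the symbols be $P_1,\dots,P_q$, with disjoint argument lists whose concatenation is $\bar x$.
We maintain a formula $\gamma(\bar x,\bar z)$ stating, for each $i$, that $z_i=\mathbf1$ if $P_i$ holds of its part of $\bar x$ and $z_i=\mathbf0$ otherwise.
For each $\bar x$, exactly one $\bar z$ satisfies $\gamma$.
Initially $\gamma$ is $\bigwedge_iz_i=\mathbf0$.

After an assignment, the new relation $\gamma$ can be expressed in terms of the old $P_i$ by a prenex formula $\bar Q\bar y.\,\theta$ with fresh free variables $\bar x',\bar z'$.
Let $P_{i_1},\dots,P_{i_e}$ be the occurrences of relation symbols in $\theta$.
Pad the arguments of the $l$-th occurrence with variables from $\bar x'$ to a tuple $\bar u_l$ of the same sorts as $\bar x$.
Obtain $\theta'$ by replacing that atom with $v_{l,i_l}=\mathbf1$.
The new formula is
\[ \exists\bar x'\bar z'.\ \bar x'=\bar x\land\bar z'=\bar z\land
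\bar Q\bar y\,\exists\bar v_1\dots\bar v_e.\ \theta'\land
\forall\bar x\bar z.\Bigl(\bigvee_l(\bar x=\bar u_l\land\bar z=\bar v_l)\Bigr)\to\gamma(\bar x,\bar z). \]
The last conjunct forces each $\bar v_l$ to hold the correct truth values.
The old formula occurs once and verbatim.
The text around it has polynomial length and depends only on the assignment and the list of symbols, because variable names can be reused.
Each $P_i$ is recovered from the final $\gamma$ by requiring $z_i=\mathbf1$ and quantifying the other variables existentially.
\end{proof}

Below, inverses of injective term functions are used as definable partial functions.
They act on tuples entry by entry, and an atom containing an undefined term is false.

\begin{proof}[Proof of Lemma~\ref{lem:power}]
(1) Put $L_{-1}=1$ and $L_i=(L_{i-1}+1)^N$, so that $L_i\ge2^{N^{i+1}}$.
By induction on $i$, we give an assignment $\mathrm{Raise}_i$ that replaces any relation $P$ on $A_i^d$ by $P^{L_{i-1}+1}$.
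Repeating it $N$ times then gives $P^{L_i}$.
The assignment $\mathrm{Raise}_0$ is $P(\bar x,\bar y):=\exists\bar z.\,P(\bar x,\bar z)\land P(\bar z,\bar y)$.

Suppose $\mathrm{Raise}_i$ is available and $i<k-1$.
Let $\hd$ and $\tl$ be the inverses of $\con{cons}_i$, and let $\sigma$ be the graph of $\tl$ on $A_i^d$.
With $2N+2$ assignments, compute $S_i=\sigma^{L_i}$ and $S_i^{\le}=(\id\cup\sigma)^{L_i}$.
These two relations are computed once and then kept.
Define $\mathrm{Raise}_{i+1}$ by
\begin{align*}
P(\bar x,\bar y):=\exists\bar u\bar v.\ &S_i(\bar u,\bar v)\land\hd\bar u=\bar x\land\hd\tl\bar v=\bar y\\
&\land\forall\bar w.\ S_i^\le(\bar u,\bar w)\to P(\hd\bar w,\hd\tl\bar w).
\end{align*}
If the right-hand side holds, the tuples $\hd\tl^p\bar u$ for $0\le p\le L_i+1$ form a $P$-path from $\bar x$ to $\bar y$.
Conversely, given such a path $\bar z_0,\dots,\bar z_{L_i+1}$, take
$\bar u=\con{cons}_i(\bar z_0,\dots\con{cons}_i(\bar z_{L_i+1},\bar e)\dots)$ with arbitrary $\bar e$.
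So the new value is $P^{L_i+1}$.
In total, $O(kN)$ assignments give the exponent $T=L_{k-1}$.

(2) Pairs encode $A^d$ injectively in $A$, so it suffices to treat $d=1$.
Regard $\langle\langle x,y\rangle,\langle u,v\rangle\rangle$ as a \emph{vertex} with \emph{tag} $(x,y)$ and \emph{branches} $u,v$.
Let $\sigma$ relate a vertex to its branches.
Suppose $S=\sigma^L$ and $S^\le=(\id\cup\sigma)^L$ are available.
Redefine $P(x,y)$ to say that there is a vertex $w$ with tag $(x,y)$ such that:
\begin{itemize}
\item every $w'$ with $S^\le(w,w')$ is a vertex, and if its tag is $(x',y')$, its branches are vertices with tags $(x',z)$ and $(z,y')$ for some $z$;
\item if $S(w,w')$, the tags of both branches of $w'$ are in $P$.
\end{itemize}
The tags at depth $L+1$ then form a $P$-path of length $2^{L+1}$ from $x$ to $y$.
Conversely, every such path gives a vertex $w$ by repeated halving.
So this assignment computes $P^{2^{L+1}}$.
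Apply it to copies of $\sigma$ and $\id\cup\sigma$, and store the results in $S$ and $S^\le$.
This replaces $L$ by $2^{L+1}$.
Start with $L=1$, repeat $N$ times, and finally apply the assignment to $P$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:machine}]
We use machines that start on cell $1$, never move left of it, and have two possibly equal transitions, numbered $e=0,1$, in every non-halting configuration.
Halting states are neither existential nor universal.
A reachable configuration is a word $c_0\dots c_{T+1}$ over a finite alphabet $\Gamma$, with the state attached to the scanned cell and with $c_0=c_{T+1}=\square$, the blank.
For $1\le i\le T$, cell $i$ of its $e$-th successor is $\delta_e(c_{i-1},c_i,c_{i+1})$, for a fixed function $\delta_e$.

Compositions of the two letters, all of one length, give injections $p_c:A\to A$ for $c\in\Gamma$ with disjoint ranges.
Put $\ltr(p_c(x))=c$ and $\nx(p_c(x))=x$.
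Say that $x$ \emph{represents} the word formed by $\ltr(\nx^ix)$ for $0\le i\le T+1$, if these are all defined.
Every configuration has a representative.

\emph{Steps.}
Let $\rho_e$ relate $(x,y)$ to $(x',y')$ if
\[ x'=\nx x,\qquad y'=\nx y,\qquad \ltr y'=\delta_e(\ltr x,\ltr x',\ltr\nx x'). \]
Define
\[ \mathit{Step}(x,y):=\bigvee_{e}\exists x'y'.\ \rho_e^T((x,y),(x',y'))\land\ltr y=\square\land\ltr\nx y'=\square. \]
If $x$ represents a reachable non-halting configuration, this holds exactly when $y$ represents one of its successors.
With $(\id\cup\nx)^T$ we can locate the state.
So we can define predicates $\mathit{Ex}$, $\mathit{Un}$ and $\mathit{Yes}$ saying that it is existential, universal or accepting.
Let $\mathit{Reach}_\exists$ be the $T$-th power of $x=y\lor(\mathit{Ex}(x)\land\mathit{Step}(x,y))$.
Define $\mathit{Reach}_\forall$ in the same way from $\mathit{Un}$.

\emph{Acceptance.}
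Start with $\mathit{Acc}:=\mathit{Yes}$ and repeat the following assignment $q+1$ times:
\begin{align*}
\mathit{Acc}(x):=\mathit{Yes}(x)
&\lor\bigl(\mathit{Ex}(x)\land\exists y.\ \mathit{Reach}_\exists(x,y)\land\lnot\mathit{Ex}(y)\land\mathit{Acc}(y)\bigr)\\
&\lor\bigl(\mathit{Un}(x)\land\forall y.\ (\mathit{Reach}_\forall(x,y)\land\lnot\mathit{Un}(y))\to\mathit{Acc}(y)\bigr).
\end{align*}
A \emph{phase} is a maximal sequence of existential steps or of universal steps.
By induction on $i$, after $i$ repetitions $\mathit{Acc}$ is correct on the representatives of those reachable configurations from which every computation has at most $i$ phases.

\emph{Input.}
Let $\beta$ relate $p_\square(x)$ to $x$, and set $\mathit{Init}(x):=\exists y.\,\beta^T(x,y)$.
Prepend the first $|w|+1$ symbols of the initial configuration, last symbol first, using assignments $\mathit{Init}(x):=\exists y.\,x=p_c(y)\land\mathit{Init}(y)$.
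Now $\mathit{Init}$ is a nonempty set of representatives of the initial configuration.
So $w$ is accepted exactly if $\exists x.\,\mathit{Init}(x)\land\mathit{Acc}(x)$.
\end{proof}

These constructions are correct for all parameter values that make the term functions injective, the ranges of the letters disjoint, and $\mathbf0\ne\mathbf1$.
This is a first-order condition.
We therefore obtain a sentence by conjoining it and quantifying the parameters existentially.

\section{Omitted proofs from Sections~\ref{sec:rank} and~\ref{sec:data}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper bounds.}
A sentence of length $n$ can be made flat and prenex in polynomial time, with $O(n)$ quantifiers.
Apply Theorem~\ref{thm:upper} with $m=1$ and $j=O(n)$.
For rank $0$, this takes alternating polynomial time, so the theory is in PSPACE.
For rank $k\ge1$, it shows membership in $\mathbf A_k$.
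For a non-linear signature, $\nu\le\tow(O(n))$, so the theory is in TOWER.
If $\Sigma$ is linear and the number $j$ of blocks is fixed, take $m=O(n)$.
The time is then polynomial, which gives membership in $\Sigma_j^p$.

\emph{Lower bounds.}
In a quantified Boolean formula, replace each occurrence of a variable $x$ in the matrix by $x=z$, and quantify $z$ existentially at the front.
Since every sort has two trees, this proves hardness for PSPACE and for $\Sigma_j^p$.

Let the rank be $k\ge1$.
A problem in $\mathbf A_k$ is decided by a one-tape machine in time $2^{O(n^k)}$ with $O(n)$ alternations.
Apply Lemmas~\ref{lem:chain}, \ref{lem:power}(1) and~\ref{lem:machine}, with $N$ a sufficiently large multiple of $n$.
This gives, in polynomial time, a program with $O(n)$ assignments from a fixed set.
Lemma~\ref{lem:abbrev} turns it into a linear reduction.

By the nondeterministic time hierarchy theorem \cite{sfm}, some problem lies in $\mathrm{NTIME}(2^{2n^k})$ but not in $\mathrm{NTIME}(2^{n^k})$.
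It reduces to $\Th(\Sigma)$ with output length at most $cn$, for some $c$.
Hence $\Th(\Sigma)\notin\mathrm{NTIME}(2^{\varepsilon n^k})$ for $\varepsilon<c^{-k}$.

For a non-linear signature, use Lemma~\ref{lem:power}(2) instead, with $N$ a sufficiently large elementary function of $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Let $n$ be the total input length, so that $|S|,|F|,a\le n$.
Take $m=1$ and $j=O(n)$, and list the components in topological order.
If $w\ge1$ bounds $W_C(r^j)$ for the components before $D$, then \eqref{eq:W} and \eqref{eq:r} give
\[ W_D(r^j)\le1+n^2w(2w)^j. \]
So $\log(2w)$ grows by a factor $O(n)$ in each of at most $n$ steps.
Together with the bound on $|E|$ from Lemma~\ref{lem:stock}, this gives $\nu\le2^{n^{O(n)}}$.
Membership now follows from Theorem~\ref{thm:upper}.

For hardness, take a one-tape machine with $O(n)$ alternations that stops in fewer than $2^{2^{k}}$ steps, where $k\ge n$ is polynomial in $n$.
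Let $\Sigma$ consist of the Booleans and their $i$-fold nested lists for $1\le i\le k$.
The list sorts, outermost first, form a chain of length $k$ whose last sort has letters.
Lemma~\ref{lem:power}(1) with $N=2$ gives $T\ge2^{2^k}$ using $O(k)$ assignments.
Lemmas~\ref{lem:machine} and~\ref{lem:abbrev} then give a polynomial-time reduction.

Finally, Berman \cite{berman} proved that Presburger arithmetic is complete for $\bigcup_c\mathrm{STA}(2^{2^{n^c}},n)$ under polynomial-time reductions.
Padding the input turns $cn$ alternations into $n$, so the two problems reduce to each other.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:data}]
The values of the declaration form a substructure of $\mathcal T$ with at least two elements of each sort.
So the lower bounds apply unchanged.

For the upper bounds, put the sentence in prenex form and name each subterm by a new variable in the innermost block.
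The defining equations are conjoined to the matrix if that block is existential, and they become a premise if it is universal.
An equation $x=\mathrm{sel}(y)$ is equivalent to
\[ \bigvee_{\con f}\exists\bar v.\ y=\con f(\bar v)\land x=t_{\con f}, \]
where $t_{\con f}$ is the selected argument or the default term.
In either case, these quantifiers can be moved into the innermost block.
Finally, relativize the quantifiers over datatypes to $\fin$ and move the guards into the matrix.
We obtain an equivalent sentence about $\mathcal T$ with the same pattern of blocks and $O(n)$ variables, also after flattening.
Theorem~\ref{thm:upper} applies as before.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:number}]
The list sorts, outermost first and followed by \texttt{nat}, form a chain of length $q+1$.
Apply Lemma~\ref{lem:power}(1) to the graph of $\con{succ}$.
By Lemma~\ref{lem:abbrev}, a formula of length $O(N)$ defines $\con{succ}^T(\con{zero})$ for some $T\ge2^{N^{q+1}}$.

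Conversely, make a formula of length at most $n$ flat and prenex, with $m=1$ and $j=O(n)$.
The sort \texttt{nat} has level $q$, so its radius $\rho$ in $r^j$ is at most $2^{O(n^{q+1})}$.
Identify numbers with their numerals, none of which is in $E$, and let $p\ge\rho$.
The map that fixes $E$ and sends $p-i$ to $p+1-i$ for $0\le i\le\rho$ is an $r^j$-embedding.
By Lemma~\ref{lem:radii}(2), the formula holds of $p+1$ if it holds of $p$.
So it does not define $\{p\}$.
\end{proof}

\end{document}
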